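# Exchangeable-Pairs Testing with a Narrow Kernel: Spanning Trees and a Singular Power Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the exchangeable-pairs test of conditional independence when its Gaussian kernel is so narrow that a few terms carry the whole statistic. For weakly dependent data of dimension $d$, every fixed bandwidth is narrow in this sense as long as the sample size satisfies $\log n=o(d)$. The population discrepancy is then exponentially small, and the known power guarantees do not apply. It is shown that the binary digits of the resampling $p$-value can be read off a minimum spanning tree. The digits become independent in the limit, so the limiting power, as a function of the level, is Lebesgue's singular function. Its parameter is computed explicitly. For data made of independent and identically distributed blocks, every alternative has an order $r\ge2$, and the fixed-bandwidth test is consistent if and only if $\log n/d^{1-2/r}\to\infty$. When $r=2$, a sample size that diverges arbitrarily slowly is therefore enough. The bandwidth at which this behaviour begins is located, including its constant. A singular power function is also obtained in fixed dimension.

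## 1 Introduction

Given $n$ independent observations on a $d$-dimensional vector $(X,Y,Z)$, consider the hypotheses
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
Without structural assumptions, no valid test has nontrivial power (Shah and Peters, 2020). The model-X framework of Candès et al. (2018) assumes that the law of $X\mid Z$ can be sampled. In this framework, Banerjee (2025) draws one copy $X_i'$ per observation and estimates the squared maximum mean discrepancy $\zeta_\sigma$ (MMD; Gretton et al., 2012) between $(X,Y,Z)$ and $(X',Y,Z)$. The estimate is calibrated by swapping $X_i$ with $X_i'$ at random. The kernel is $\exp(-\sigma^2\|v-w\|^2/2)$, so a large $\sigma$ means a narrow kernel. The test is valid in finite samples, and it is consistent in growing dimension when $n\zeta_\sigma\to\infty$.

For fixed $\sigma$ and typical high-dimensional data, $\zeta_\sigma\le e^{-cd}$. The condition then asks for exponentially many observations. However, a resampling $p$-value ignores the scale of the statistic, so a tiny $\zeta_\sigma$ need not mean low power. Example 5 of Banerjee (2025) gives a hint. With the recommended $\sigma$, the kernel exponents there have standard deviation above ten, so the terms of the statistic differ by many orders of magnitude. Yet the reported power at $n=50$ stays between $0.61$ and $0.65$ while the dimension of $X$ and $Y$ grows from $4$ to $32$. This raises the question answered here: *what does the test do when a few kernel values dominate all the others, and what is its power?*

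To the best of our knowledge, the existing theory does not cover this question. Ramdas et al. (2015) showed that a narrow kernel makes the population MMD exponentially small, and they observed poor power against mean shifts. Exact high-dimensional power calculations, such as those of Zhu and Shao (2021) and Yan and Zhang (2023), take $\sigma^2\asymp1/d$. At that scale, and with $n=o(\sqrt d)$, the two-sample test detects only differences in means and in traces of covariance matrices. Both features always agree for $(X,Y,Z)$ and $(X',Y,Z)$. The minimax theory of shrinking bandwidths (Li and Yuan, 2019; Choi et al., 2026) concerns bandwidths tuned to a smoothness class. The spanning-tree test of Friedman and Rafsky (1979), whose power is analysed by Bhattacharya (2020), weights all edges equally and has a normal limit.

Several ideas are borrowed from elsewhere. The domination of a sum of exponentials by its largest terms is the freezing transition of the random energy model (Derrida, 1981; Bovier et al., 2002; Ben Arous et al., 2005). Biroli and Mézard (2024) found this transition in kernel density estimation with $\log n\asymp d$. Their work is the closest in spirit, but it does not concern tests. Newman and Stein (1994) observed that a spin glass with widely separated couplings is governed by a spanning tree. Poisson limits for extreme interpoint distances were obtained by Silverman and Brown (1978) in fixed dimension and by Heiny and Kleemann (2023) in high dimension. The latter assume that adjacent distances have correlation at most $1/3$; a truncation avoids that restriction here.

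### 1.1 Article Contributions

- In Section 2, an exact finite-sample formula is derived for the $p$-value under a sufficiently narrow kernel.
- In Section 3.1, the limiting distribution of the $p$-value is obtained in high dimension, and a critical value $\sigma_*^2\asymp\sqrt{\log n/d}$ is identified.
- In Sections 3.2 and 3.3, the limiting power is evaluated for local alternatives and for all alternatives with identically distributed sub-Gaussian blocks. This gives necessary and sufficient conditions for consistency at any fixed $\sigma$, in a range where $n\zeta_\sigma\to0$.
- In Section 3.4, the corresponding limit in fixed dimension is derived. Examples are given in Section 4.

All proofs are collected in the Appendix.

## 2 Methodology

### 2.1 The Test as a Random Cut

Let $X_i'$ be drawn from $P_{X\mid Z_i}$, independently of $(X_i,Y_i)$ given $Z_i$. The vectors $W_i=(X_i,X_i',Y_i,Z_i)$ are i.i.d. Write
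$$V_i^+=(X_i,Y_i,Z_i),\qquad V_i^-=(X_i',Y_i,Z_i),\qquad D_{ij}^{ab}=\|V_i^a-V_j^b\|^2,\qquad \lambda=\sigma^2/2 .$$

**Definition 1.** A *link* is a quadruple $e=(i,j,a,b)$ with $i<j$ and $a,b\in\{+,-\}$. It joins the indices $i$ and $j$. Its *length* is $D_e=D_{ij}^{ab}$ and its *sign* is $\xi_e=ab$. It is *concordant* if $\xi_e=1$ and *discordant* otherwise.

For $\epsilon\in\{\pm1\}^n$, swap $X_i$ and $X_i'$ whenever $\epsilon_i=-1$. Up to the factor $\binom n2$, the resampled statistic of Banerjee (2025) is $T(\epsilon)=\sum_e\epsilon_i\epsilon_j\xi_ee^{-\lambda D_e}$. The test rejects at level $\alpha\in(0,1)$ when
$$p_n=\mathbb P_\epsilon\{T(\epsilon)\ge T(\mathbf 1)\}<\alpha,$$
where $\epsilon$ is uniform. Say that a link is *cut* if $\epsilon_i\ne\epsilon_j$. Since $T(\mathbf 1)-T(\epsilon)$ is twice the sum over the cut links,
$$p_n=\mathbb P_\epsilon\{\mathrm{Cut}(\epsilon)\le0\},\qquad \mathrm{Cut}(\epsilon)=\sum_{e\text{ cut}}\xi_e\,e^{-\lambda D_e}.\tag{1}$$
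For fixed $\epsilon$, this sum is a paired version of the cross-MMD statistic of Shekhar et al. (2022).

### 2.2 The Spanning Tree Formula

Scan the links in increasing order of length. Keep a link unless its two indices are already connected by kept links. This is Kruskal's algorithm, and it produces the links $e_1,\dots,e_{n-1}$ of a minimum spanning tree on $\{1,\dots,n\}$.

**Theorem 2.1.** *Suppose that any two link lengths differ by at least $\Delta>0$, and that $\sigma^2\Delta\ge2\log(2n^2)$. Then*
$$p_n=2^{-(n-1)}+\sum_{k=1}^{n-1}2^{-k}\,\mathrm I\{e_k\text{ is discordant}\}.\tag{2}$$

Thus the test does not degenerate as $\sigma\to\infty$. For $k\le n-1$, one has $p_n\le2^{-k}$ exactly when the $k$ shortest tree links are all concordant.

### 2.3 The Limiting Distributions

Let $\theta\in[0,1]$, and take three independent sequences:

- i.i.d. signs $\xi_k$ with $\mathbb P(\xi_k=1)=\theta$;
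- the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$;
- i.i.d. fair variables $\eta_k\in\{0,1\}$.

Define
$$\Pi_{\theta,\infty}=\sum_{k\ge1}2^{-k}\mathrm I\{\xi_k=-1\},\qquad 
\Pi_{\theta,\gamma}=\mathbb P\Big(\sum_{k\ge1}\eta_k\xi_k\Gamma_k^{-\gamma}\le0\ \Big|\ \xi,\Gamma\Big)\quad(1<\gamma<\infty).$$

Let $S_\theta$ be the distribution function of $\Pi_{\theta,\infty}$. Then $S_{1/2}(\alpha)=\alpha$ and $S_1(\alpha)=1$. For $\theta\notin\{0,\frac12,1\}$, it is Lebesgue's singular function: it is continuous and strictly increasing, with derivative zero almost everywhere (Salem, 1943). A monotone coupling of the digits gives $S_\theta(\alpha)>\alpha$ for $\theta>1/2$. Conditioning on the leading digits, and using $0.05=0.00\overline{0011}$ in base two, gives
$$S_\theta(2^{-k})=\theta^k,\qquad S_\theta(0.05)=\frac{\theta^5(2-\theta)}{1-\theta^2(1-\theta)^2}.\tag{3}$$

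Let $F_+,F_0,F_-$ be the distribution functions of $D_{12}^{++},D_{12}^{+-},D_{12}^{--}$, and set
$$F=F_++F_-+2F_0,\qquad \theta_n(t)=\frac{F_+(t)+F_-(t)}{F(t)} .$$
The expected number of links of length at most $t$ is $\binom n2F(t)$, and $\theta_n(t)$ is the concordant share of that number.

## 3 Theoretical Analysis

### 3.1 The Limiting Power in High Dimension

The dimension, the distribution and $\sigma$ may all depend on $n$. Without loss of generality, all vectors are centred. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $d$.

**(A1)** Either $(X,Y,Z)$ is Gaussian with covariance matrix of operator norm at most $C$, or its coordinates split into independent blocks of size at most $C$ and every coordinate $v$ satisfies $\mathbb Ee^{v^2/C}\le2$.

**(A2)** $\mathbb E\|X-\mathbb E[X\mid Z]\|^2\ge cd$.

A block may contain coordinates of $X$, $Y$ and $Z$, with arbitrary dependence among them.

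All link lengths have the same mean $m=2\mathbb E\|V_1^+\|^2$. Let $s_+^2,s_0^2,s_-^2$ be the variances of $F_+,F_0,F_-$. They are of order $d$, and Lemma A.2 shows that
$$s_+^2+s_-^2-2s_0^2=8\|\Sigma_{XY|Z}\|_F^2,\qquad \Sigma_{XY|Z}=\mathbb E\,\mathrm{Cov}(X,Y\mid Z).\tag{4}$$
Put
$$s=\max(s_+,s_-),\qquad L=\sqrt{\log n},\qquad \sigma_*^2=4L/s .$$
Let $t_n$ be any sequence with $\binom n2F(t_n)\to1$, so that $t_n$ marks the length of the shortest links. Such a sequence exists in the setting below.

**Theorem 3.1.** *Assume (A1) and (A2). Let $n\to\infty$ with $\log n=o(d)$, and suppose that $\sigma^2/\sigma_*^2\to\gamma\in(0,\infty]$ and $\theta_n(t_n)\to\theta$.*

*(a) If $\gamma=\infty$, then $p_n\xrightarrow{D}\Pi_{\theta,\infty}$ and the power converges to $S_\theta(\alpha)$. This case includes every fixed $\sigma>0$.*

*(b) If $1<\gamma<\infty$, then $p_n\xrightarrow{D}\Pi_{\theta,\gamma}$ and*
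$$\mathbb Ep_n\to\frac12-\frac\gamma\pi\arctan\Big\{(2\theta-1)\tan\frac\pi{2\gamma}\Big\}.$$
*In both (a) and (b), the power converges to one if and only if $\theta=1$.*

*(c) If $0<\gamma\le1$, and $\liminf\theta_n(t)>1/2$ for every sequence $t$ with $m-t\sim2\gamma sL$, then the power converges to one.*

Identity (4) indicates why the test has power. All links have the same mean length, but partial covariance gives one of the concordant types a larger variance than the discordant type. The shortest links then tend to be concordant.

### 3.2 Power Against Local Alternatives

Define
$$v_n=\frac{8\|\Sigma_{XY|Z}\|_F^2\log n}{s^2},\qquad u_n=\frac{(s_+^2-s_-^2)\log n}{s^2}.$$

**Theorem 3.2.** *Assume (A1) and (A2). Let $n\to\infty$ with $\log n=o(d^{1/3})$, and suppose that $v_n\to v$ and $|u_n|\to u$ in $[0,\infty]$. Then $\theta_n(t_n)\to\theta$, where*
$$\frac\theta{1-\theta}=e^{v}\cosh u .$$
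*If $u+v>0$, the condition of Theorem 3.1(c) holds for every $\gamma\in(0,1]$.*

At a fixed $\sigma$, the power therefore tends to $\alpha$ if $u+v=0$, to one if $u+v=\infty$, and to a value strictly in between otherwise. The sample size enters only through $\log n$.

**Remark 1.** The constant in $\sigma_*^2$ is sharp. When $0<u+v<\infty$, the test is consistent for every $\gamma\in(0,1]$ and for no $\gamma>1$.

### 3.3 Consistency Against General Alternatives

Suppose that $(X,Y,Z)$ consists of $N$ i.i.d. blocks. Their common law is fixed, has sub-Gaussian coordinates and violates conditional independence. Then $d\asymp N$ and (A1) holds. So does (A2), since under $H_1$ the vector $X$ is not a function of $Z$.

Let $\mathsf D_+,\mathsf D_0,\mathsf D_-$ be the three squared distances $D_{12}^{++},D_{12}^{+-},D_{12}^{--}$ computed on a single block.

**Definition 2.** The *order* $r$ of the alternative is the smallest integer for which $\mathbb E\mathsf D_+^r$, $\mathbb E\mathsf D_0^r$ and $\mathbb E\mathsf D_-^r$ are not all equal.

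Put $a_\pm=(-1)^r(\mathbb E\mathsf D_\pm^r-\mathbb E\mathsf D_0^r)/r!$ and $\kappa=\mathrm{Var}\,\mathsf D_0$.

**Theorem 3.3.** *Every such alternative has a finite order $r\ge2$. Let $n\to\infty$ with $\log n=o(d)$ and $\log n/N^{1-2/r}\to\beta\in[0,\infty]$. Then $\theta_n(t_n)\to\theta$, where $\theta=1$ if $\beta=\infty$, and otherwise*
$$\frac\theta{1-\theta}=\frac{e^{a_+w}+e^{a_-w}}2,\qquad w=\Big(\frac{4\beta}\kappa\Big)^{r/2}.$$
*If $\beta>0$, then $\theta>1/2$ and the condition of Theorem 3.1(c) holds for every $\gamma\in(0,1]$. In particular, at any fixed $\sigma$ the test is consistent if and only if $\log n/d^{1-2/r}\to\infty$.*

*The order equals two if and only if $\Sigma_{XY|Z}\ne0$ or $\mathbb E\,\mathrm{Cov}(\|X\|^2,\|Y\|^2\mid Z)\ne0$.*

**Remark 2.** For fixed $\sigma$, Lemma A.2 gives $\zeta_\sigma\le2e^{-cd}$. Hence $n\zeta_\sigma\to0$ throughout Theorems 3.1–3.3. Nevertheless, an alternative of order two is detected as soon as $n\to\infty$, however much faster $d$ grows. By passing to subsequences, this holds for every bandwidth sequence with $\liminf\sigma^2\sqrt{d/\log n}>0$. No upper bound on $\sigma$ is needed.

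At a fixed sample size, the power levels off as the dimension grows.

**Proposition 3.1.** *Assume (A1) and (A2). Let $n$ be fixed, $d\to\infty$ and $\sigma^2\sqrt d\to\infty$. Then (2) holds with probability tending to one. For i.i.d. blocks with a fixed law, the power converges to a limit that does not depend on $\sigma$.*

### 3.4 The Limiting Power in Fixed Dimension

**Theorem 3.4.** *Let the distribution be fixed, and suppose that $V_1^+$ and $V_1^-$ have bounded densities $f_+$ and $f_-$ on $\mathbb R^d$. If $n\to\infty$ and $\sigma^2n^{-4/d}\to\infty$, then $p_n\xrightarrow{D}\Pi_{\theta,\infty}$ with*
$$\theta=\frac12+\frac{\|f_+-f_-\|_2^2}{2\|f_++f_-\|_2^2}.$$
*Against every such alternative, the limiting power $S_\theta(\alpha)$ lies strictly between $\alpha$ and one.*

Thus an excessively narrow kernel destroys consistency in fixed dimension, while in high dimension it need not.

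## 4 Examples

In this section $\sigma>0$ is fixed.

**Example 1 (weak Gaussian dependence).** Take $N$ i.i.d. Gaussian blocks $(X_k,Y_k,Z_k)$ with unit variances. Let $\mathrm{Corr}(X_k,Y_k)=\varrho_n$, and let $Z_k$ be independent of $(X_k,Y_k)$. Then
$$v_n=\frac{\varrho_n^2\log n}{3+2\varrho_n^2},\qquad u_n=2v_n.$$
If $\log n=o(d^{1/3})$ and $\varrho_n^2\log n\to3v$, then $\theta/(1-\theta)=(e^{3v}+e^{-v})/2$. For $v=1$, formula (3) gives a limiting power of about $0.69$ at the $5\%$ level.

Now take $N=n$ and $N\varrho_n^2=n^{-1/2}$. Then $\|\Sigma_{XY|Z}\|_F\to0$ and $n\|\Sigma_{XY|Z}\|_F^2\to\infty$, but the power tends to $\alpha$. The Gaussian remark in Section 3.3 of Banerjee (2025) therefore needs more than bounded eigenvalues. Its lower bound on $\zeta_\sigma$ contains a determinant factor that is exponentially small when $\sigma$ is fixed.

**Example 2 (uncorrelated noise).** Let every block follow one of the two scale mixtures in Example 2 of Banerjee (2025). Here $\Sigma_{XY|Z}=0$, but the squares have conditional covariance $\pm81/4$ in each block. The order is two, so the test is consistent whenever $n\to\infty$ with $\log n=o(d)$.

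**Example 3 (parity).** For $r\ge3$, let a block consist of $r$ signs, uniformly distributed subject to having product one. One sign belongs to $X$, one to $Y$ and the rest to $Z$. The order is $r$, with $\kappa=4r$, $a_+=2^r$ and $a_-=0$. If $\log n\sim\beta N^{1-2/r}$, then
$$\frac\theta{1-\theta}=\frac{1+\exp\{(4\beta/r)^{r/2}\}}2 .$$
Hence every order occurs.

The results do not cover $\log n\asymp d$, a low-dimensional $X$ with a high-dimensional $Z$, or covariance matrices with diverging eigenvalues. In particular, the simulation that prompted the question has a common factor and falls outside (A1).

## Appendix: Proofs

### A.1 The Spanning Tree Formula

**Proof of Theorem 2.1.** There are fewer than $2n^2$ links, and $e^{-\lambda\Delta}\le(2n^2)^{-1}$. Hence the weight $e^{-\lambda D_e}$ of each link exceeds the total weight of all longer links. If some link is cut, the sign of $\mathrm{Cut}(\epsilon)$ is therefore the sign of the shortest cut link.

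That link belongs to the tree. Indeed, the indices of a discarded link are joined by a path of shorter tree links. If the discarded link is cut, so is a link on that path.

Since the tree has no cycle, the events "$e_k$ is cut" are independent and have probability $1/2$. Thus the shortest cut link is $e_k$ with probability $2^{-k}$, and no link is cut with probability $2^{-(n-1)}$. Now apply (1). ∎

### A.2 From the Shortest Links to the $p$-Value

For measurable sets $\mathcal G_n^\pm$, let $G_i^a=\{V_i^a\in\mathcal G_n^a\}$. Call the link $(i,j,a,b)$ *good* if $G_i^a\cap G_j^b$ occurs. Define
$$\begin{aligned}
P_1(t)&=\max_{(a,b)\ne(a',b')}\mathbb P\big(D_{12}^{ab}\le t,\ D_{12}^{a'b'}\le t\big),\\
P_2(t)&=\max_{a,b}\mathbb P\big(D_{12}^{ab}\le t,\ (G_1^a)^c\big),\\
P_3(t)&=\max_{a,b,a',b'}\mathbb P\big(D_{12}^{ab}\le t,\ D_{13}^{a'b'}\le t,\ G_1^a\cap G_1^{a'}\big).
\end{aligned}$$

**Lemma A.1.** *Let $t(x)=t_n+h_nx$, where $t_n$ is any real sequence and $h_n>0$, and let $\gamma_n=\lambda h_n$. Let $H$ be continuous and nondecreasing, with $H(-\infty)=0$ and $H(\infty)=\infty$. Suppose that:*

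*(i) for every $x$, $\binom n2(F_++F_-)(t(x))\to\theta H(x)$ and $\binom n2\,2F_0(t(x))\to(1-\theta)H(x)$;*

*(ii) for every $x$, $n^2P_1(t(x))+n^2P_2(t(x))+n^3P_3(t(x))\to0$;*

*(iii) for every $\delta>0$ there is a $C$ such that $n^2F(t(x))\le Ce^{(1+\delta)x}$ for all $x\ge0$ and all large $n$.*

*If $\gamma_n\to\infty$, then $p_n\xrightarrow{D}\Pi_{\theta,\infty}$. If $\gamma_n\to\gamma\in(1,\infty)$ and $H(x)=e^x$, then $p_n\xrightarrow{D}\Pi_{\theta,\gamma}$.*

**Proof.** Theorem 2 of Arratia et al. (1989) is used in the following form. Let $(I_k)$ be indicators, each independent of the family of indicators outside a neighbourhood $B_k\ni k$. Put
$$b_1=\sum_k\sum_{l\in B_k}\mathbb EI_k\,\mathbb EI_l,\qquad b_2=\sum_k\sum_{l\in B_k\setminus\{k\}}\mathbb EI_kI_l .$$
Then $(I_k)$ is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means.

Put $x_e=(D_e-t_n)/h_n$. Fix $A>0$ and a finite partition of $(-\infty,A]$ into intervals $J$. Apply the theorem to the indicators that $e$ is good and $x_e\in J$, with neighbours being the links that share an index. By (i), $b_1=O(n^3\cdot n^{-4})$. By (ii), $b_2\to0$. Also by (ii), the expected number of links with $x_e\le A$ that are not good tends to zero.

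Consequently, the points $(x_e,\xi_e)$ with $x_e\le A$ converge to a Poisson process with intensity $dH$, carrying i.i.d. signs that equal $1$ with probability $\theta$. Moreover, with probability tending to one, no two of these links share an index. On that event they are cut independently, each with probability $1/2$.

Let $R_A=\sum_{x_e>A}e^{-\gamma_nx_e}$. Choose $\delta>0$ with $1+\delta<\lim\gamma_n$. By (iii), for large $n$,
$$\mathbb ER_A\le\int_A^\infty\gamma_ne^{-\gamma_nx}\,Ce^{(1+\delta)x}\,dx\le C'e^{-(\gamma_n-1-\delta)A}.\tag{5}$$

*The case $\gamma_n\to\infty$.* Fix $k$, and let $x_{(1)}\le x_{(2)}\le\cdots$ be the ordered points. On the event $x_{(k)}\le A-1$, bound (5) gives $e^{\gamma_nx_{(k)}}R_A\to0$ in probability. The limiting probability of this event tends to one as $A\to\infty$. The number of points below $A$ is tight, and their gaps are bounded away from zero in probability because $H$ is continuous.

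Hence, with probability tending to one, each of the $k$ shortest links outweighs all longer links together. Then (1) gives
$$\Big|p_n-\sum_{j\le k}2^{-j}\mathrm I\{\xi_{(j)}=-1\}\Big|\le2^{-k}.$$
Let $n\to\infty$ and then $k\to\infty$.

*The case $\gamma<\infty$.* The limiting points are $\log\Gamma_k$. Let $\mu_n$ be the conditional law of $e^{\lambda t_n}\mathrm{Cut}(\epsilon)$ given the data. Let $\mu$ be the conditional law of $\sum_k\eta_k\xi_k\Gamma_k^{-\gamma}$ given $(\xi,\Gamma)$. Regard both as random probability measures under the Lévy metric.

If both sums are restricted to points at most $A$, the conditional laws converge in distribution by continuous mapping. The restriction moves $\mu_n$ by at most $R_A$. By (5), this is small uniformly in large $n$ when $A$ is large. It moves $\mu$ by at most a tail of the convergent series $\sum_k\Gamma_k^{-\gamma}$. Hence $\mu_n\xrightarrow{D}\mu$.

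By Lévy's theorem on infinite convolutions, a convergent sum of infinitely many independent fair two-point variables has no atoms. So $\mu$ is almost surely atomless, and $p_n=\mu_n(-\infty,0]\xrightarrow{D}\mu(-\infty,0]=\Pi_{\theta,\gamma}$. ∎

### A.3 Link Lengths in High Dimension

Let $R_i^a=\|V_i^a\|^2-m/2$, $\nu_a=\mathrm{Var}\,R_i^a$ and $\Sigma_a=\mathrm{Cov}\,V_i^a$. Then
$$D_{ij}^{ab}-m=R_i^a+R_j^b-2\langle V_i^a,V_j^b\rangle .\tag{6}$$
Call $U$ *admissible* if it is a linear combination, with bounded coefficients, of the variables $R_i^a$ and $\langle V_i^a,V_j^b\rangle$ with $i\ne j$ and $i,j\le4$. Write $\Lambda_U(z)=\log\mathbb Ee^{-zU}$. For $q\in\{+,0,-\}$, let $\Lambda_q$ be this function for $U=D-m$ with $D\sim F_q$. Put $I_q(y)=\sup_{z\ge0}\{zy-\Lambda_q(z)\}$.

**Lemma A.2.** *Assume (A1) and (A2).*

*(a) Identity (4) holds, $s_q^2\asymp d$, $s_0\le s$ and $\nu_a\le(\frac12-c)s^2$. The difference between the lengths of two distinct links has variance at least $cd$. For fixed $\sigma$, $\zeta_\sigma\le2e^{-cd}$.*

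*Suppose in addition that $n\to\infty$ and $\log n=o(d)$.*

*(b) If $U$ is admissible and $\mathrm{Var}\,U\le(\tau+o(1))s^2$, then for constants $\tau,\omega>0$,*
$$\mathbb P\{U\le-(\omega+o(1))sL\}\le n^{-\omega^2/(2\tau)+o(1)}.\tag{7}$$

*(c) Uniformly for $y/(sL)$ in compact subsets of $(0,\infty)$,*
$$F_q(m-y)\sim\frac{s_q}{y\sqrt{2\pi}}e^{-I_q(y)},\qquad I_q(y)=\frac{y^2}{2s_q^2}+O\Big(\frac{L^3}{\sqrt d}\Big).\tag{8}$$
*The supremum defining $I_q(y)$ is attained at $z_q(y)=I_q'(y)\sim y/s_q^2$.*

**Proof.** An admissible $U$ is a sum of $O(d)$ independent centred variables with uniformly bounded sub-exponential norms. In the block case, sum over the blocks, noting that $X'$ splits along the same blocks. In the Gaussian case, diagonalize the quadratic form, which has bounded operator norm. Hence
$$\mathrm{Var}\,U\le Cd,\qquad |\Lambda_U'''(z)|\le Cd\quad\text{for }|z|\le c.\tag{9}$$

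(a) The inner products in (6) have mean zero given either observation. They are therefore uncorrelated with every $R_i^a$ and with the inner products of other index pairs. Thus
$$\mathrm{Var}\,D_{12}^{ab}=\nu_a+\nu_b+4\,\mathrm{tr}(\Sigma_a\Sigma_b).\tag{10}$$
The only nonzero blocks of $\Sigma_+-\Sigma_-$ are $\Sigma_{XY|Z}$ and its transpose. This gives (4), and hence $s_0\le s$.

Write $X=g+\varepsilon^+$ and $X'=g+\varepsilon^-$, where $g=\mathbb E[X\mid Z]$. The vectors $g,\varepsilon^+,\varepsilon^-$ are mutually uncorrelated. Let $\Omega=\mathrm{Cov}\,\varepsilon^\pm$. By (A2) and the Cauchy–Schwarz inequality, $\mathrm{tr}\,\Omega^2\ge cd$. Since $\mathrm{Cov}\,X\succeq\Omega$ and $\Sigma_-\succeq\mathrm{diag}(\Omega,0,0)$, one has $\mathrm{tr}(\Sigma_a\Sigma_b)\ge\mathrm{tr}\,\Omega^2$ for all $a,b$. Together with (9) and (10), this gives the claims on $s_q^2$ and $\nu_a$. It also gives the variance bound for two links on different index pairs.

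For two links on the same pair, the $Y$ and $Z$ parts of the inner products cancel. Expand the $X$ parts in $g,\varepsilon^+,\varepsilon^-$. The resulting terms are orthogonal, and $\langle\varepsilon_1^a,\varepsilon_2^b\rangle$ does not cancel. The variance of the difference is thus at least $4\,\mathrm{tr}\,\Omega^2$.

Finally, $m\ge cd$. For a small constant $z\le\lambda$, (9) gives $\mathbb Ee^{-\lambda D_e}\le e^{-zm+Cdz^2}\le e^{-c'd}$. This bounds $\zeta_\sigma$.

(b) Apply Chernoff's bound with $z=\omega L/(\tau s)\to0$. By (9), the cubic remainder is $O(L^3/\sqrt d)=o(\log n)$.

(c) This is Cramér's tilting argument. By (9), the equation $\Lambda_q'(z)=y$ has the solution $z=y/s_q^2+O(y^2/d^2)$. The statements on $I_q$ and $z_q$ follow.

Tilt the law of $U=D-m$ by $e^{-zU-\Lambda_q(z)}$. Put $\Xi=(-U-y)/\Lambda_q''(z)^{1/2}$ and $\tau=z\Lambda_q''(z)^{1/2}\sim y/s_q$. Then
$$F_q(m-y)=e^{-I_q(y)}\,\mathbb E_z[e^{-\tau\Xi};\ \Xi\ge0].$$
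Under the tilted law the summands remain independent, with bounded third moments. The Berry–Esseen theorem shows that the expectation equals $e^{\tau^2/2}\Phi(-\tau)+O(d^{-1/2})$. This is asymptotic to $(\tau\sqrt{2\pi})^{-1}$, because $\tau\asymp L\to\infty$ and $L=o(\sqrt d)$. ∎

It suffices to prove Theorem 3.1 along subsequences. From now on, $s_q/s$ and $\nu_a/s^2$ are assumed to converge. By (8), uniformly for $\omega$ in compact subsets of $(0,\infty)$,
$$F(m-\omega sL)=n^{-\omega^2/2+o(1)}.\tag{11}$$

**Lemma A.3.** *Under all the assumptions of Lemma A.2, fix $\gamma\in(0,1]$. There are sets $\mathcal G_n^\pm$ and a constant $\delta>0$ such that, whenever $m-t\sim2\gamma sL$ and $n$ is large,*
$$P_1(t)\le n^{-\gamma^2(2+\delta)},\qquad P_2(t)\le n^{-\gamma^2(2+\delta)},\qquad P_3(t)\le n^{-\gamma^2(3+\delta)}.$$

**Proof.** Measure deviations in units of $\gamma sL$ and variances in units of $s^2$, and suppress $o(1)$ terms. By (7), a deviation $-\omega$ of a variable with variance at most $\tau$ has probability at most $n^{-\gamma^2\omega^2/(2\tau)+o(1)}$. Call $\omega^2/(2\tau)$ its *rate*. It must be shown that the three rates exceed $2$, $2$ and $3$.

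By Lemma A.2(a) and the parallelogram law, the average of two distinct link lengths has variance at most $1-c$. The rate for $P_1$ is therefore at least $2/(1-c)>2$.

For $P_3$, condition on $W_1$ and apply the Cauchy–Schwarz inequality. This reduces the bound to the case $(a',b')=(a,b)$. Write $D_{1j}^{ab}-m=R+E_j$ with $R=R_1^a$, and let $\rho=\lim\nu_a/s^2<1/2$. The variables $R,E_2,E_3$ are uncorrelated. The first has variance $\rho$, and the other two have variance at most $1-\rho$.

If $\rho\le1/4$, let $G_1^a$ be the sure event, so that it contributes nothing to $P_2$. The event in $P_3$ implies $2R+E_2+E_3\le-4$, and this sum has variance at most $2+2\rho\le5/2$. The rate is at least $16/5>3$.

If $1/4<\rho<1/2$, put
$$x=\sqrt{2\rho},\qquad G_1^a=\{R\ge-x\},\qquad k=\frac{2-x}{1-\rho},\qquad w=\frac{x}{k\rho}=\frac{2-x^2}{x(2-x)} .$$
Since $2^{-1/2}<x<1$, one has $1\le w\le2$. On the event in $P_2$,
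$$wR+E_2=(R+E_2)+(w-1)R\le-\{wx+(2-x)\}.$$
On the event in $P_3$,
$$wR+E_2+E_3=(2R+E_2+E_3)-(2-w)R\le-\{wx+2(2-x)\}.$$
For $l=1$ and $l=2$ respectively, these variables have variance at most $\tau_l=w^2\rho+l(1-\rho)$, and the deviation equals $-k\tau_l$. The rate is
$$\frac{k^2\tau_l}2=\frac{x^2}{2\rho}+l\,\frac{(2-x)^2}{2(1-\rho)}=1+l\Big\{1+\frac{2(1-x)^2}{2-x^2}\Big\}>1+l .\qquad∎$$

### A.4 Proofs of the Results in Section 3

**Proof of Theorem 3.1.** The approximation in (8) is continuous in $y$, so a sequence $t_n$ exists. By (11), $m-t_n\sim2sL$. Put $h_n=s/(2L)$, so that $\gamma_n=\lambda h_n=\sigma^2/\sigma_*^2$.

The conditions of Lemma A.1 are verified first, with $H(x)=e^x$. Condition (ii) follows from Lemma A.3, applied with its parameter equal to one. Condition (iii) is trivial for $x\ge2\log n$, since $F\le4$. For $0\le x\le2\log n$, write $m-t(x)=\omega sL$. Then
$$1-o(1)\le\omega\le2+o(1),\qquad e^x=n^{2(2-\omega)+o(1)} .$$
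There are two possibilities for each type $q$.

- Suppose $s_q/s\to1$. Then $h_nI_q'(y)\to1$ whenever $y\sim2sL$. By (8), $F_q(t(x))\sim e^xF_q(t_n)$ for every fixed real $x$. By (8) and the convexity of $I_q$, also $F_q(t(x))\le Ce^{(1+\delta)x}F_q(t_n)$ for $0\le x\le2\log n$.
- Suppose $s_q/s\to\chi<1$. Since $2-\omega^2/2\le2(2-\omega)$, (8) gives $n^2F_q(t(x))\le e^xn^{-(\chi^{-2}-1)/2+o(1)}$ on the same range. This type satisfies (iii), and by monotonicity it is negligible at every fixed $x$.

Thus (i) and (iii) hold.

*Parts (a) and (b).* The convergence in distribution follows from Lemma A.1. The power converges in (a) because $S_\theta$ is continuous on $(0,1)$.

The series $\sum_k\eta_k\xi_k\Gamma_k^{-\gamma}$ is strictly stable with index $1/\gamma$ and skewness $2\theta-1$ (LePage et al., 1981). A strictly stable variable with index $a<1$ and skewness $b$ is positive with probability $\frac12+\frac1{\pi a}\arctan\{b\tan(\pi a/2)\}$ (Zolotarev, 1986). Since $p_n$ is bounded, this gives the limit of $\mathbb Ep_n$.

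If $\theta=1$, then $\Pi_{\theta,\gamma}=0$ almost surely. Suppose that $\theta<1$, and fix $k$ with $1-2^{-k}>\alpha$. With positive probability $\xi_1=\dots=\xi_k=-1$ and, when $\gamma<\infty$, each of $\Gamma_1^{-\gamma},\dots,\Gamma_k^{-\gamma}$ exceeds the sum of its successors. On that event $\Pi_{\theta,\gamma}\ge1-2^{-k}$. Hence the power does not tend to one.

*Part (c).* By (1), it suffices to show that $\mathbb Ep_n=\mathbb P\{\mathrm{Cut}(\epsilon)\le0\}\to0$. With probability tending to one, the number $M$ of index pairs cut by $\epsilon$ is at least $n^2/5$. Fix any sequence of such sign vectors. Let
$$\mathcal N(t)=\sum_{e\text{ cut}}\xi_e\mathrm I\{D_e\le t\}.$$
Then
$$\mathrm{Cut}(\epsilon)=\int\lambda e^{-\lambda t}\mathcal N(t)\,dt,\qquad \mathbb E\mathcal N(t)=M\{2\theta_n(t)-1\}F(t).$$
Put $J_n=M\int_{t_n}^\infty\lambda e^{-\lambda t}F(t)\,dt$. Let $Q_n$ be the probability measure on $[t_n,\infty)$ whose density is proportional to this integrand.

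*Step 1: the location of $Q_n$.* A change of variables gives
$$e^{\lambda t_n}J_n=\int_0^\infty\gamma_ne^{-\gamma_nx}MF(t(x))\,dx.$$
By (i), the integrand has lower limit at least $\frac25\gamma e^{(1-\gamma)x}$. Since $\gamma\le1$, Fatou's lemma gives $e^{\lambda t_n}J_n\to\infty$. The integral over any bounded interval stays bounded. Hence $x\to\infty$ in $Q_n$-probability, and so $n^2F(t)\to\infty$ in $Q_n$-probability.

In the variable $\omega=(m-t)/(sL)$, the measure $Q_n$ lives on $(-\infty,2+o(1)]$. Its density is proportional to $n^{2\gamma_n\omega}F(m-\omega sL)$. By (11), this equals $n^{2\gamma\omega-\omega^2/2+o(1)}$ for $\omega\ge\gamma/2$. Its integral over $\omega<\gamma/2$ is at most $n^{\gamma^2+o(1)}$. The exponent $2\gamma\omega-\omega^2/2$ has its unique maximum $2\gamma^2$ at $\omega=2\gamma\le2$. Therefore $\omega\to2\gamma$ in $Q_n$-probability.

*Step 2: concentration of $\mathcal N(t)$.* Take any sequence $t$ with $m-t\sim2\gamma sL$ and $n^2F(t)\to\infty$. Then $F(t)=n^{-2\gamma^2+o(1)}$. By Lemma A.3, the links that are not good contribute $o(MF(t))$ to $\mathcal N(t)$ in $L^1$. Disjoint index pairs are independent, so the contribution of the good links has variance at most
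$$C\{n^2F(t)+n^3P_3(t)+n^3F(t)^2\}.$$
This is $o(n^4F(t)^2)$, because $P_3(t)/\{nF(t)^2\}\le n^{\gamma^2-1-\gamma^2\delta+o(1)}\to0$. Thus
$$\frac{\mathbb E|\mathcal N(t)-\mathbb E\mathcal N(t)|}{MF(t)}\to0 .$$

*Step 3: conclusion.* The last ratio is at most $2$ for every $t\ge t_n$. By Steps 1 and 2, its $Q_n$-integral tends to zero. The part of the integral for $\mathrm{Cut}(\epsilon)$ over $t<t_n$ is bounded in absolute value by $\sum_{D_e\le t_n}e^{-\lambda D_e}$. By (i), this is $O_P(e^{-\lambda t_n})=o_P(J_n)$. Consequently
$$\frac{\mathrm{Cut}(\epsilon)}{J_n}=\int\{2\theta_n(t)-1\}\,dQ_n(t)+o_P(1).$$
By Step 1 and the hypothesis, the integral has a positive lower limit. This completes the proof. ∎

**Proof of Theorem 3.2.** Let $m-t\sim2\gamma sL$ with $\gamma\in(0,1]$, and put $\ell_q=2(1-s_q^2/s^2)\log n\ge0$. Let $q_*$ be a type with $s_{q_*}=s$. The remainder in (8) is now $o(1)$, so
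$$\frac{F_q(t)}{F_{q_*}(t)}=(1+o(1))\frac{s_q}s\exp\Big\{-(\gamma^2+o(1))\frac{s^2}{s_q^2}\ell_q\Big\}=e^{-\gamma^2\ell_q}+o(1).$$
To check the second equality, pass to subsequences. If $\ell_q$ is bounded, then $s_q/s\to1$. If $\ell_q\to\infty$, both sides tend to zero.

By (4), $\ell_0-\ell_\pm=v_n\pm u_n$. Since $\ell_{q_*}=0$, the errors remain $o(1)$ after normalization, and
$$\theta_n(t)=\frac{e^{\gamma^2v_n}\cosh(\gamma^2u_n)}{1+e^{\gamma^2v_n}\cosh(\gamma^2u_n)}+o(1).$$
The case $\gamma=1$ gives the first claim, and general $\gamma$ gives the second. ∎

**Proof of Theorem 3.3.** The three means agree, so $r\ge2$. Let $\phi_q(z)=\mathbb Ee^{-z\mathsf D_q}$, which is analytic near zero. For $z>0$, the quantity $\phi_+(z)+\phi_-(z)-2\phi_0(z)$ is the discrepancy $\zeta_{\sqrt{2z}}$ of one block. It is strictly positive under $H_1$ (Banerjee, 2025, Proposition 2.1). Hence the moments cannot all agree, and $r<\infty$; compare Maa et al. (1996). Moreover,
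$$\phi_\pm(z)-\phi_0(z)=a_\pm z^r+O(z^{r+1}).$$
Thus $a_++a_-\ge0$ and $(a_+,a_-)\ne(0,0)$, so $\max(a_+,a_-)>0$.

Let $y=m-t\sim2\gamma sL$ with $\gamma\in(0,1]$. If $r=2$, then $\beta=\infty$ and $s_0/s$ is a constant smaller than one. By (8), $F_0(t)/F(t)\to0$, so $\theta_n(t)\to1$.

If $r\ge3$, all three variances equal $N\kappa$, and $z_q(y)\sim2\gamma L/s\to0$ for every $q$. Evaluating each supremum at the other maximizer gives
$$(\Lambda_\pm-\Lambda_0)(z_\pm(y))\le I_0(y)-I_\pm(y)\le(\Lambda_\pm-\Lambda_0)(z_0(y)).$$
Here $(\Lambda_\pm-\Lambda_0)(z)=N\{a_\pm z^r+O(z^{r+1})\}$. By (8),
$$\log\frac{F_\pm(t)}{F_0(t)}=(a_\pm+o(1))\,\gamma^r\Big(\frac{4\log n}{\kappa N^{1-2/r}}\Big)^{r/2}+o(1).$$
If $\beta=\infty$, then $\theta_n(t)\to1$. Otherwise the odds $\theta_n(t)/\{1-\theta_n(t)\}$ converge to $\frac12(e^{a_+\gamma^rw}+e^{a_-\gamma^rw})$. For $w>0$, this exceeds one by the strict convexity of the exponential and the properties of $a_\pm$. The criterion for consistency follows from Theorem 3.1 along subsequences.

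Finally, if $\Sigma_{XY|Z}\ne0$, then $r=2$ by (4). If $\Sigma_{XY|Z}=0$, then $\Sigma_+=\Sigma_-$, and by (10) the three variances agree exactly when $\nu_+=\nu_-$. Since $(X,Z)$ and $(X',Z)$ have the same law,
$$\nu_+-\nu_-=2\,\mathbb E\,\mathrm{Cov}(\|X\|^2,\|Y\|^2\mid Z).\qquad∎$$

**Proof of Proposition 3.1.** After relabelling, the difference of two link lengths is admissible, and its variance is of order $d$ by Lemma A.2(a). By the Berry–Esseen theorem, it is smaller than $2\log(2n^2)/\sigma^2$ in absolute value with probability $O\{(\sigma^2\sqrt d)^{-1}+d^{-1/2}\}$. There are finitely many links, so Theorem 2.1 applies with probability tending to one.

For i.i.d. blocks, the vector $\{(D_e-m)/\sqrt N\}_e$ converges to a Gaussian vector whose coordinates are almost surely distinct. The right side of (2) depends only on the order of these coordinates. Its distribution therefore converges, and the limit does not involve $\sigma$. ∎

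**Proof of Theorem 3.4.** Apply Lemma A.1 with $t_n=0$, $h_n=n^{-4/d}$ and every link good. Bounded densities are square integrable, so $V_1^a-V_2^b$ has a bounded continuous density. Its value at zero is $\int f_af_b$. If $\omega_d$ is the volume of the unit ball, condition (i) holds with
$$H(x)=\tfrac12\,\omega_d\|f_++f_-\|_2^2\,\max(x,0)^{d/2},\qquad \theta=\frac{\|f_+\|_2^2+\|f_-\|_2^2}{\|f_++f_-\|_2^2}.$$
This is the stated value of $\theta$. Condition (iii) follows from $F(t)\le Ct^{d/2}$.

For (ii), let $t=h_nx$ with $x>0$. Conditioning on $W_1$ gives $P_3(t)\le Ct^d=O(n^{-4})$. For $P_1$, symmetry allows one to take $a=+$ and $a'=-$. Given $V_1^+$ and $W_2$, the event $D_{12}^{-b'}\le t$ confines $X_1'$ to a ball of radius $\sqrt t$. Its conditional probability is at most
$$\psi_t(Z_1)=\sup_{x_0}\mathbb P(\|X_1'-x_0\|^2\le t\mid Z_1).$$
Integrating over $W_2$ gives $P_1(t)\le Ct^{d/2}\,\mathbb E\psi_t(Z_1)$. Since $X\mid Z$ has a density, $\psi_t(Z_1)\to0$ almost surely. By bounded convergence, $P_1(t)=o(n^{-2})$. Lemma A.1 now gives the limit.

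Under $H_1$, $f_+\ne f_-$, so $\theta>1/2$. Also, $f_-=f_{XZ}f_{YZ}/f_Z$ is positive almost everywhere on $\{f_+>0\}$. Hence $\int f_+f_->0$ and $\theta<1$. ∎
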